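# The Size of Homogeneous δ-Solutions with Many Objectives: Sharp Thresholds Set by the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler, Köhler and Löhne showed that every convex vector optimization problem has a finite homogeneous $\delta$-solution. We ask when "finite" can be improved to "small" as the number $m$ of objectives grows. For an arbitrary ordering cone, we bound the worst-case size from both sides in terms of covering numbers of the unit weight vectors. The covering radii may be arbitrarily close to $\delta$, and the constants do not depend on $m$. This locates the critical precision for bounded, polynomial and subexponential growth. For the natural ordering cone, the worst-case size is exponential in $m$ for every fixed $\delta\in(0,1)$. If the weights of the objectives may differ by a factor of at most $M>1$, it is bounded in $m$ for $\delta>\frac{M-1}{M+1}$ and exponential for $\delta<\frac{M-1}{M+1}$. For circular ordering cones below their threshold, and for the worst case over all ordering cones, it equals the size of an optimal spherical code up to a factor polynomial in $m$ and $1/\delta$.

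## 1 Introduction

A finite solution of a vector optimization problem is only useful if it is small enough to be computed and inspected. We study this requirement for problems

$$\min_x F(x)\quad\text{s.t.}\quad x\in S\quad\text{w.r.t.}\quad\le_C. \tag{VCP}$$

Here $S\subseteq\mathbb R^n$ is nonempty and convex, and $F:\mathbb R^n\to\mathbb R^m$ is $C$-convex. The *ordering cone* $C\subseteq\mathbb R^m$ is closed, convex, pointed and different from $\{0\}$.

Dörfler, Köhler and Löhne [8], building on [9], compare the upper image $\mathcal P=\operatorname{cl}(F[S]+C)$ with the set $P_X=\operatorname{conv}F[X]+C$ through the homogenization $\operatorname{hom}Z=\operatorname{cl}\operatorname{cone}(Z\times\{1\})$. They call a finite nonempty set $X\subseteq S$ a *homogeneous $\delta$-solution* if

$$d_{tH}(\operatorname{hom}P_X,\operatorname{hom}\mathcal P)\le\delta,$$

where $d_{tH}$ is the Hausdorff distance between the intersections with the unit ball. Such a solution always exists [8, Theorem 3.4], but no bound on its size is given there. The decision-making procedure of [8] limits the effort by keeping $\delta$ large, and its worked example begins with $\delta=0.9$.

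In this work, we determine how far a large $\delta$ helps when there are many objectives. The ordering cone, which plays no role for existence, decides the answer. If few balls of radius slightly less than $\delta$ cover the unit vectors of its dual cone, then every problem has a small solution. If many balls of radius slightly more than $\delta$ are needed, then some problem has only large solutions. Since no constant factor is lost in the radius, we obtain exact thresholds for $\delta$.

For circular cones we also identify the size below the threshold, up to a polynomial factor. The answer is a spherical code whose angle is given by the error bound of [8] for a region of interest (RoI).

Section 2 fixes notation and Section 3 states the main results. Section 4 applies them to three kinds of preference information, and Section 5 relates them to earlier work. The proofs are collected in Section 6, and Section 7 concludes.

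## 2 Preliminaries

Throughout, $m\ge2$ and $\delta\in(0,1)$. Norms and balls are Euclidean, and $\mathbb B$ is the closed unit ball. We set

$$\theta=\arcsin\delta,\qquad s_\delta=\frac{1-\delta}{1+\delta}.$$

By [8, Theorem 3.5], the boundary points of $P_X$ in a RoI of radius $r<R_\delta$ around the origin lie within $\alpha(r,\delta)$ of the boundary of $\mathcal P$ whenever $X$ is a homogeneous $\delta$-solution. Here

$$R_\delta=\frac{\sqrt{1-\delta^2}}{\delta},\qquad \alpha(r,\delta)=\frac{\delta(r^2+1)}{\sqrt{1-\delta^2}-\delta r}.$$

For a closed convex cone $K$, let $K^\circ=\{w\mid\langle y,w\rangle\le0\text{ for all }y\in K\}$, and let $\Pi_K$ be the projection onto $K$. The dual cone of $C$ is $C^+=-C^\circ$. Its unit vectors form the set $\Lambda(C)$ of *unit weight vectors*.

We have $P_X\subseteq\mathcal P$, because $F[S]+C$ is convex. Projection onto a cone $K$ does not increase norms, and $d(y,K)=\max_{w\in K^\circ\cap\mathbb B}\langle y,w\rangle$. Hence $X$ is a homogeneous $\delta$-solution if and only if

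$$\langle y,w\rangle\le\delta\quad\text{for all unit vectors }y\in\operatorname{hom}\mathcal P,\ w\in(\operatorname{hom}P_X)^\circ. \tag{1}$$

The definition of $P_X$ gives

$$(\operatorname{hom}P_X)^\circ=\{w\in C^\circ\times\mathbb R\mid\langle(F(x),1),w\rangle\le0\text{ for all }x\in X\}. \tag{2}$$

We say that a unit vector is *attained by* $x\in S$ if it is a positive multiple of $(F(x)+c,1)$ for some $c\in C$. It then lies in $\operatorname{hom}P_X$ whenever $x\in X$. Attained vectors are dense among the unit vectors of $\operatorname{hom}\mathcal P$.

For a unit vector $e$ and $\varphi\in(0,\pi/2)$, the *cap of angle* $\varphi$ is

$$\operatorname{Cap}(e,\varphi)=\{\lambda\mid\|\lambda\|=1,\ \langle\lambda,e\rangle\ge\cos\varphi\}.$$

It lies in the ball of radius $\sin\varphi$ around $e\cos\varphi$. Conversely, $\|\lambda\|=1$ and $\|\lambda-p\|\le\sin\varphi$ imply $p\ne0$ and $2\langle\lambda,p\rangle\ge\cos^2\varphi+\|p\|^2\ge2\|p\|\cos\varphi$. Thus covering unit vectors by balls of radius $\sin\varphi$ is the same as covering them by caps of angle $\varphi$.

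Finally, for $s<1$, let $A(m,s)$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products at most $s$. Such a set is a *spherical code*, and $A(m,1/2)$ is the kissing number.

## 3 Size Bounds Based on the Ordering Cone

We compare the following two quantities.

**Definition 3.1.** Let $C\subseteq\mathbb R^m$ be an ordering cone.

- $N(C,\delta)$ is the supremum, over all problems (VCP) with ordering cone $C$, of the least cardinality of a homogeneous $\delta$-solution.
- $\nu(C,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$, with arbitrary centres, that cover $\Lambda(C)$.

The second quantity involves no optimization problem. It nevertheless controls the first from both sides, with constants that depend on neither $m$ nor $C$.

**Theorem 3.2.** *Let $C\subseteq\mathbb R^m$ be any ordering cone.*

*(i) If $0<\varepsilon<\delta$, then*
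$$N(C,\delta)\le\frac{30}{(\delta-\varepsilon)^3}\,\nu(C,\varepsilon).$$

*(ii) If $\delta<\varepsilon<1$, then*
$$N(C,\delta)+1\ge\nu(C,\varepsilon)^{\,s_\delta(\varepsilon-\delta)/6}.$$

The upper bound is achieved by a greedy procedure. The lower bound uses only problems in which $F$ is the identity and $S$ is a ball or a circular cone.

Both quantities are nonincreasing in their second argument. Letting $\varepsilon$ approach $\delta$ therefore yields the following statement.

**Corollary 3.3.** *Let $C_m\subseteq\mathbb R^m$ be ordering cones. Let $\mathcal G$ be the class of bounded sequences, of polynomially bounded sequences, or of sequences of size $e^{o(m)}$. Then, with $\inf\emptyset=1$,*

$$\inf\{\delta\in(0,1)\mid(N(C_m,\delta))_m\in\mathcal G\}=\inf\{\varepsilon\in(0,1)\mid(\nu(C_m,\varepsilon))_m\in\mathcal G\}.$$

Theorem 3.2 does not give the rate of exponential growth. We identify this rate for the circular cones

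$$L_\rho=\{(t,y)\in\mathbb R\times\mathbb R^{m-1}\mid t\ge0,\ \|y\|\le\rho t\},\qquad\rho\ge0.$$

The set $\Lambda(L_\rho)$ lies in one ball of radius $(1+\rho^2)^{-1/2}$. If $\rho>R_\delta$, this radius is less than $\delta$, so $N(L_\rho,\delta)$ is bounded in $m$. For $\rho<R_\delta$, define

$$s(\rho,\delta)=\max_{\rho\le r<R_\delta}\frac{r}{r+\alpha(r,\delta)}\in(0,1).$$

**Theorem 3.4.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(i) If $0\le\rho<R_\delta$, then*
$$\frac{c_1}{m}\,A(m,s(\rho,\delta))\le N(L_\rho,\delta)\le c_2\frac{m^2}{\delta}\log\Big(\frac m\delta\Big)A(m,s(\rho,\delta)).$$
*The lower bound holds for a problem in which $S$ is a polytope and $F$ is the identity.*

*(ii) Every ordering cone $C\subseteq\mathbb R^m$ satisfies*
$$N(C,\delta)\le c_2\frac{m^2}{\delta}\log\Big(\frac m\delta\Big)A(m,s_\delta).$$
*Moreover, $s(\rho,\delta)=s_\delta$ for $\rho\le\sqrt{s_\delta}$. Hence this bound is attained up to a factor polynomial in $m$ and $1/\delta$.*

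For fixed $s\in(0,1)$, one has $A(m,s)\ge(1-s^2)^{-m/2+o(m)}$ [18]. So $R_\delta$, which in [8] limits the size of the RoI, is also the opening of a circular cone at which the worst-case size changes from exponential to bounded.

**Remark 3.5.** Since $s_{1/3}=1/2$, the number $\sup_CN(C,1/3)$ equals the kissing number up to a factor polynomial in $m$. By [14, 18], it lies between $1.154^m$ and $1.321^m$ for large $m$. Any improved exponential bound for one of the two problems carries over to the other. See [17] for recent work on linear programming bounds for codes.

**Remark 3.6.** For fixed $\delta$ and $\eta=\varepsilon-\delta\downarrow0$, the exponent in Theorem 3.2(ii) is optimal up to a factor $O(\log(1/\eta))$.

To see this, choose $\rho$ with $(1+\rho^2)^{-1/2}=\delta+2\eta$. A cap of angle $\varphi$ has normalized measure $(\sin\varphi)^{m+o(m)}$, so $\log\nu(L_\rho,\varepsilon)=\Omega(\eta m)$ for large $m$. On the other hand, $s(\rho,\delta)=O(\eta)$. The bound of [14] gives $\limsup_m m^{-1}\log A(m,s)=O(s^2\log(1/s))$ as $s\downarrow0$. Thus $\log N(L_\rho,\delta)=O(\eta^2\log(1/\eta)\,m)$ for large $m$.

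## 4 Consequences for the Decision-Making Procedure

The dual cone $C^+$ lists the weightings of the objectives that the decision-maker regards as possible. We consider three cases.

- *No information:* $C=\mathbb R^m_+$.
- *Bounded trade-offs:* for $M>1$, the cone $C_M$ has the dual cone $\{\lambda\ge0\mid\lambda_i\le M\lambda_j\text{ for all }i,j\}$.
- *Ranked objectives:* the cone $C_{\rm rk}$ has the dual cone $\{\lambda\mid\lambda_1\ge\dots\ge\lambda_m\ge0\}$.

**Proposition 4.1.** *Fix $\delta\in(0,1)$ and $M>1$, and put $\delta_M=\frac{M-1}{M+1}$.*

*(i) If $\delta>\delta_M$, then $N(C_M,\delta)\le30(\delta-\delta_M)^{-3}$ for all $m$. If $\delta<\delta_M$, then $N(C_M,\delta)\ge e^{cm}$ for some $c=c(\delta,M)>0$ and all large $m$.*

*(ii) $N(\mathbb R^m_+,\delta)\ge e^{cm}$ for some $c=c(\delta)>0$ and all large $m$.*

*(iii) $N(C_{\rm rk},\delta)\le m^{c}$ for some $c=c(\delta)$ and all $m$.*

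**Example 4.2.** Suppose that the decision-maker asks for a first impression with $\delta=0.9$, as in [8, Example 4.1], but has many objectives. Under the natural ordering, this step alone can require exponentially many points. If the weights are known to differ by a factor of at most $M<19$, a number of points independent of $m$ suffices. For every $M>19$, exponentially many can again be necessary.

Moving the reference point translates $F$ and leaves $N(C,\delta)$ unchanged. The threshold therefore applies to every round of the procedure. In terms of the RoI, a region of validity of fixed radius $R_\delta<2\sqrt M/(M-1)$ is available with boundedly many points. A radius $R_\delta>2\sqrt M/(M-1)$ costs exponentially many in the worst case.

## 5 Comparison with Existing Results

The classical bounds of Dudley [10] and of Bronshtein and Ivanov [6] describe the approximation of convex bodies in fixed dimension as the error tends to zero. Convergence rates in convex vector optimization [1, 2] concern the same regime. Naszódi, Nazarov and Ryabogin [16] approximate a centred convex body within a factor $1-\varepsilon$, for $\varepsilon<1/2$, using $e^{O(m)}\varepsilon^{-(m-1)/2}$ vertices. These results do not say which ordering cones remove the exponential dependence on $m$, or at what precision.

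The procedure behind Theorem 3.2(i) is an augmenting scheme in the spirit of Kamenev [15]. Blum, Har-Peled and Raichel [5] give dimension-free guarantees for greedy approximation of convex hulls, relative to the best approximation and with a larger error. Our procedure generates a convexified packing in the sense of Artstein, Milman, Szarek and Tomczak-Jaegermann [3]. Their comparison of such packings with coverings is the closest precedent we know for Theorem 3.2. It allows the radius to change by a constant factor, which is too coarse for Corollary 3.3. Our lower bound avoids this loss by using homogeneous $\delta$-solutions themselves to refine a covering.

For Theorem 3.4, we use a domination result of Harutyunyan, Le, Newman and Thomassé [11]. Adding a point to an associated normal vector, as in Lemma 6.5, goes back to [6, 10]. Restricting a code to a random cap, as in Lemma 6.4, is standard in coding theory; see [7]. Huang and Rudelson [13] obtain lower bounds for polytope approximation from test functionals and convex decompositions of vertices, and our final counting argument is of that kind.

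## 6 Proofs of Theorems 3.2 and 3.4 and Proposition 4.1

We begin with three lemmas for Theorem 3.2.

**Lemma 6.1.** *Let $0<\eta<\delta$, and let $v_1,\dots,v_k$ lie in a ball of radius $\delta-\eta/2$. Suppose that $d(v_j,\operatorname{conv}\{v_1,\dots,v_{j-1}\})\ge\delta$ for $j\ge2$. Then $k\le7/\eta^2$.*

**Proof.** Let $\bar v_j$ be the mean of $v_1,\dots,v_j$. The mean minimizes the sum of squared distances, so the updating formula for the variance gives

$$k\Big(\delta-\frac\eta2\Big)^2\ge\sum_{j=1}^k\|v_j-\bar v_k\|^2=\sum_{j=2}^k\Big(1-\frac1j\Big)\|v_j-\bar v_{j-1}\|^2\ge\delta^2\Big(k-\sum_{j=1}^k\frac1j\Big).$$

By the Cauchy–Schwarz inequality, $\sum_{j\le k}1/j\le\pi\sqrt{k/6}$. Hence

$$\frac{\pi}{\sqrt{6k}}\ge1-\Big(1-\frac{\eta}{2\delta}\Big)^2\ge\frac\eta2,$$

and $k\le2\pi^2/(3\eta^2)\le7/\eta^2$. ∎

In the next two lemmas, we abbreviate $N=N(C,\delta)$.

**Lemma 6.2.** *The set $\Lambda(C)$ is covered by at most $N$ caps of angle $\arccos s_\delta$.*

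**Proof.** Put $R=s_\delta^{-1/2}$, $S=R\mathbb B$ and $F=\mathrm{id}$. Let $X$ be a homogeneous $\delta$-solution with $|X|\le N$. Given $\lambda\in\Lambda(C)$, set

$$h=\max\Big\{0,\ \max_{x\in X}\langle-x,\lambda\rangle\Big\}\in[0,R].$$

By (2), $(-\lambda,-h)\in(\operatorname{hom}P_X)^\circ$. Since $(-R\lambda,1)\in\operatorname{hom}\mathcal P$, condition (1) yields

$$\frac{R-h}{\sqrt{1+R^2}\sqrt{1+h^2}}\le\delta.$$

The left-hand side is strictly decreasing in $h\in[0,R]$. At $h=1/R$ it equals $(R^2-1)/(R^2+1)=\delta$. Thus $h\ge1/R$, and some nonzero $x\in X$ satisfies $\langle-x/\|x\|,\lambda\rangle\ge R^{-2}=s_\delta$. ∎

**Lemma 6.3.** *Let $\theta<\varphi<\pi/2$, and define $\varphi^+\in(\varphi,\pi/2)$ by*
$$\cos\varphi^+=\cos\varphi\,\cos(\varphi-\theta).$$
*For each unit vector $e$, the set $\Lambda(C)\cap\operatorname{Cap}(e,\varphi^+)$ is covered by at most $N+1$ caps of angle $\varphi$.*

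**Proof.** Put $\gamma=\varphi-\theta$. Consider $F=\mathrm{id}$ on the circular cone

$$S=\{x\mid\langle x,e\rangle\ge\|x\|\sin\gamma\},$$

and let $X$ be a homogeneous $\delta$-solution with $|X|\le N$. For nonzero $x\in X$, set $e_x=e-(\sin\gamma)\,x/\|x\|$. The definition of $S$ gives $0<\|e_x\|\le\cos\gamma$. We show that the caps of angle $\varphi$ around $e$ and the vectors $e_x/\|e_x\|$ form a covering.

Let $\lambda\in\Lambda(C)\cap\operatorname{Cap}(e,\varphi^+)$ lie outside $\operatorname{Cap}(e,\varphi)$. Write $\lambda=e\cos\chi+f\sin\chi$, where $f\perp e$ is a unit vector and $\varphi<\chi<\pi/2$. The unit vector $y=e\sin\gamma-f\cos\gamma$ lies in the cone $S$, so $(y,0)\in\operatorname{hom}\mathcal P$. Furthermore,

$$\langle(y,0),(-\lambda,0)\rangle=\sin(\chi-\gamma)>\delta.$$

By (1) and (2), some $x\in X$ has $\langle x,\lambda\rangle<0$. For this $x$,

$$\langle\lambda,e_x\rangle>\langle\lambda,e\rangle\ge\cos\varphi\cos\gamma\ge\|e_x\|\cos\varphi.\qquad∎$$

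**Proof of Theorem 3.2.** (i) Put $\eta=\delta-\varepsilon$, and let a problem with ordering cone $C$ be given. Start with a one-point set $X\subseteq S$. As long as $X$ is not a homogeneous $\delta$-solution, (1) provides unit vectors $y_i\in\operatorname{hom}\mathcal P$ and $w_i\in(\operatorname{hom}P_X)^\circ$ with $\langle y_i,w_i\rangle>\delta$. By density, we may assume that $y_i$ is attained by some $x_i\in S$. Add $x_i$ to $X$ and repeat.

In all later steps, $y_i\in\operatorname{hom}P_X$. Hence $\langle y_i,w_j\rangle\le0$ for $j>i$. It follows that $w_i$ has distance more than $\delta$ from the convex hull of the later vectors. Applying Lemma 6.1 to finite subsequences in reverse order, we see that a ball of radius $\delta-\eta/2$ contains at most $7/\eta^2$ of the $w_i$.

By (2), each $w_i$ has the form $(-\lambda\cos\psi,\sin\psi)$ with $\lambda\in\Lambda(C)$ and $|\psi|\le\pi/2$. Round $\psi$ to one of $\lceil\pi/\eta\rceil$ values, with error at most $\eta/2$. Then replace $\lambda$ by one of $\nu(C,\varepsilon)$ centres, with error at most $\varepsilon$. This moves $w_i$ by at most $\eta/2+\varepsilon=\delta-\eta/2$. The procedure therefore stops with

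$$|X|\le1+\frac7{\eta^2}\Big\lceil\frac\pi\eta\Big\rceil\nu(C,\varepsilon)\le\frac{30}{\eta^3}\,\nu(C,\varepsilon).$$

(ii) Define $\varphi_0=\arcsin\varepsilon$, $\varphi_{j+1}=\varphi_j^+$ and $\gamma_j=\varphi_j-\theta\in(0,\pi/2)$. As long as $\cos\varphi_j>s_\delta$, we have

$$\gamma_{j+1}-\gamma_j\ge\cos\varphi_j-\cos\varphi_{j+1}=\cos\varphi_j\,(1-\cos\gamma_j)\ge\frac{s_\delta\gamma_j^2}{3}.$$

Consequently,

$$\frac1{\gamma_j}-\frac1{\gamma_{j+1}}\ge\frac{s_\delta}{3+s_\delta\gamma_j}\ge\frac{s_\delta}5.$$

Since $\gamma_0\ge\varepsilon-\delta$, there is an index $J\le5/(s_\delta(\varepsilon-\delta))$ with $\cos\varphi_J\le s_\delta$. By Lemma 6.2, at most $N$ caps of angle $\varphi_J$ cover $\Lambda(C)$. Applying Lemma 6.3 $J$ times, we obtain a covering by at most $N(N+1)^J$ caps of angle $\varphi_0$. Thus

$$\nu(C,\varepsilon)\le(N+1)^{J+1}\le(N+1)^{6/(s_\delta(\varepsilon-\delta))}.\qquad∎$$

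We turn to Theorem 3.4 and first fix its parameters. For $r=\tan\omega$ with $0\le\omega<\pi/2-\theta$, we have $r+\alpha(r,\delta)=\tan(\omega+\theta)$. Therefore

$$\frac r{r+\alpha(r,\delta)}=1-\frac{\delta}{\sin(\omega+\theta)\cos\omega}=1-\frac{2\delta}{\sin(2\omega+\theta)+\delta}.$$

This expression increases up to $\omega_0=\pi/4-\theta/2$, where it equals $s_\delta$, and decreases afterwards. Since $\tan\omega_0=\sqrt{s_\delta}$, we get $s(\rho,\delta)=s_\delta$ for $\rho\le\sqrt{s_\delta}$.

We treat both parts of the theorem together. In part (i), let $C=L_\rho$ and $\omega=\max\{\omega_0,\arctan\rho\}$. In part (ii), let $C$ be arbitrary and $\omega=\omega_0$. In both cases, put

$$a=\sin(\omega+\theta),\qquad b=\cos\omega,\qquad s=1-\frac\delta{ab},\qquad\beta=\frac\delta{4m}. \tag{3}$$

Then $s$ is the code parameter in the respective statement.

**Lemma 6.4.** *There is an absolute constant $c_0>0$ such that $A(m,s'')\ge c_0A(m,s')$ whenever $0<1-s''\le(1+2/m)(1-s')$.*

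**Proof.** Let $h=\sqrt{2/(m+2)}$. For unit vectors $e,z$ and $t=\langle z,e\rangle$, define

$$T(z)=\frac{(t-h)e+\sqrt{1-h^2}\,(z-te)}{1-ht}.$$

Expanding the inner product gives

$$1-\langle T(z),T(z')\rangle=\frac{(1-h^2)(1-\langle z,z'\rangle)}{(1-h\langle z,e\rangle)(1-h\langle z',e\rangle)}.$$

In particular, $\|T(z)\|=1$. On the cap $\langle z,e\rangle\ge h$, the map $T$ multiplies $1-\langle z,z'\rangle$ by at least $(1-h^2)^{-1}=1+2/m$.

The normalized measure of this cap is positive for every $m$. As $m\to\infty$, it tends to the probability that a standard normal variable exceeds $\sqrt2$. So it is bounded below by some $c_0>0$. By averaging over $e$, one such cap contains at least $c_0A(m,s')$ points of an optimal code. Their images under $T$ form the required code. ∎

**Lemma 6.5.** *With the parameters (3), let $y_i\in\mathbb R^{m+1}$ and $w_i\in C^\circ\times\mathbb R$, $i=1,\dots,k$, be unit vectors. Suppose that $\langle y_i,w_i\rangle=\delta$ and $\langle y_i,w_j\rangle<\beta$ for $i\ne j$. Then*
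$$k\le\frac{36m}{c_0\delta}\,A(m,s).$$

**Proof.** For $v\in\mathbb R^{m+1}$, let $v^\parallel\in\mathbb R^2$ consist of the first and last coordinates, and let $v^\perp\in\mathbb R^{m-1}$ consist of the others. Define

$$z_i=\frac{y_i^\perp}{2a}+\frac{w_i^\perp}{2b}.$$

We first show that $\|z_i\|\le1$. We have

$$\frac{y_i}a+\frac{w_i}b=\frac{y_i\sin\omega+w_i\cos(\omega+\theta)}{a\sin\omega}+\mu w_i,\qquad\mu=\frac{-\cos(2\omega+\theta)}{ab\sin\omega}\ge0.$$

Since $\langle y_i,w_i\rangle=\sin\theta$, the vector $y_i\sin\omega+w_i\cos(\omega+\theta)$ has norm $\cos\theta$. If $\omega=\omega_0$, then $\mu=0$. Otherwise $C=L_{\tan\omega}$ and $C^+=\{(t,y)\mid t\ge\|y\|\tan\omega\}$, which implies $\|w_i^\perp\|\le b$. In either case,

$$2\|z_i\|\le\frac{\cos\theta}{a\sin\omega}+\mu b=\frac{\cos\theta-\cos(2\omega+\theta)}{a\sin\omega}=2.$$

Next, cover $[-2,2]^2$ by at most $9/\beta=36m/\delta$ squares of side $2\sqrt\beta$. Assign each index $i$ to a square containing $y_i^\parallel+w_i^\parallel$. Let $i\ne j$ be assigned to the same square, and write $\Delta y=y_i-y_j$ and $\Delta w=w_i-w_j$.

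The assumptions give $\langle\Delta y,\Delta w\rangle>2\delta-2\beta$. The inequality $4\langle p,q\rangle\le\|p+q\|^2$ gives $\langle\Delta y^\parallel,\Delta w^\parallel\rangle\le2\beta$. Using it once more, we obtain

$$\|z_i-z_j\|^2\ge\frac{\langle\Delta y^\perp,\Delta w^\perp\rangle}{ab}>\frac{2\delta-4\beta}{ab}=2(1-s)\Big(1-\frac1{2m}\Big).$$

Define $s'$ by $1-s'=(1-s)(1-\frac1{2m})$. The unit vectors $(z_i,\sqrt{1-\|z_i\|^2})\in\mathbb R^m$ belonging to one square have pairwise inner products at most $s'$. Their number is at most $A(m,s')$, which is at most $A(m,s)/c_0$ by Lemma 6.4. ∎

A vertex set of a finite digraph is *independent* if no arc joins two of its vertices. It *dominates* itself and all its out-neighbours. By [11, Lemma 2.2], some independent set dominates at least half of the vertices. That lemma excludes pairs of opposite arcs, but one arc of each such pair can be deleted. Repeating it on the undominated vertices gives the following statement; compare [11, Lemma 3.1].

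**Lemma 6.6.** *A digraph with $k\ge1$ vertices is dominated by a union of at most $1+\log_2k$ independent sets.*

**Proof of Theorem 3.4.** *Upper bounds.* Let a problem with ordering cone $C$ be given. Put $K=\operatorname{hom}\mathcal P$ and

$$W=\{w\in C^\circ\times\mathbb R\mid\|w\|=1,\ \|\Pi_Kw\|=\delta\}.$$

For $w\in W$, the vector $y(w)=\Pi_Kw/\delta$ is a unit vector of $K$ with $\langle y(w),w\rangle=\delta$.

Let $V$ be a maximal $\beta/2$-separated subset of $W$. A comparison of volumes gives $|V|\le(1+4/\beta)^{m+1}$. For distinct $v,v'\in V$, draw an arc from $v$ to $v'$ if $\langle y(v),v'\rangle\ge\beta$. Lemma 6.5 bounds the size of every independent set. By Lemma 6.6, there is a dominating set $D$, empty if $W$ is empty, with

$$|D|+1\le c_2\frac{m^2}\delta\log\Big(\frac m\delta\Big)A(m,s).$$

Every $w\in W$ is within $\beta/2$ of some $v'\in V$. Some $v\in D$ satisfies $\langle y(v),v'\rangle\ge\beta$; this includes the case $v=v'$, since $\delta\ge\beta$. Hence $\langle y(v),w\rangle\ge\beta/2$.

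For each $v\in D$, choose a feasible point that attains a vector within $\beta/4$ of $y(v)$. Let $X$ consist of these points and one arbitrary point of $S$. Then

$$W\cap(\operatorname{hom}P_X)^\circ=\emptyset. \tag{4}$$

Suppose that $X$ is not a homogeneous $\delta$-solution. By (1), some unit vector $w\in(\operatorname{hom}P_X)^\circ$ has $\|\Pi_Kw\|>\delta$. The vector $w_0=(0,-1)$ lies in the same polar cone and has $\Pi_Kw_0=0$. Moreover, $w\ne-w_0$ by (2). The normalized segment from $w_0$ to $w$ is therefore a continuous path of unit vectors in $(\operatorname{hom}P_X)^\circ$. It meets $W$ by the intermediate value theorem, which contradicts (4).

*Lower bound.* By Lemma 6.4, there are at least $c_0A(m,s)$ unit vectors $u_i\in\mathbb R^m$ with

$$1-\langle u_i,u_j\rangle\ge(1+2/m)(1-s)\qquad(i\ne j).$$

After an orthogonal transformation, at least half of them have a positive last coordinate. Call these $u_1,\dots,u_k$, and define unit vectors in $\mathbb R^{m+1}$ by

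$$y_i=\big(\cos(\omega+\theta),\ \sin(\omega+\theta)\,u_i\big),\qquad w_i=\big(-\sin\omega,\ (\cos\omega)\,u_i\big).$$

Since $\rho\le\tan\omega$, we have $w_i\in L_\rho^\circ\times\mathbb R$. Also,

$$\langle y_j,w_i\rangle=\delta-ab\,(1-\langle u_i,u_j\rangle).$$

This equals $\delta$ for $i=j$ and, by (3), is at most $-2\delta/m$ for $i\neq j$. Increase $\theta$ slightly in the definition of the $y_i$. For some $\delta'>\delta$, we then have

$$\langle y_i,w_i\rangle=\delta',\qquad\langle y_j,w_i\rangle\le-\frac{\delta'}m\quad(i\ne j). \tag{5}$$

Each $y_i$ is a positive multiple of $(p_i,1)$ for some $p_i\in\mathbb R^m$. Let $S=\operatorname{conv}\{p_1,\dots,p_k\}$ and $F=\mathrm{id}$, and let $X$ be a homogeneous $\delta$-solution. For every $i$, relations (1), (2) and (5) provide a point $x\in X$ with $\langle(x,1),w_i\rangle>0$. We say that $x$ *serves* $i$.

Fix $x\in X$, and write $(x,1)$ as a positive multiple of a convex combination $\sum_j\tau_jy_j$. If $x$ serves $i$, then (5) gives $\tau_i-(1-\tau_i)/m>0$, that is, $\tau_i>1/(m+1)$. So $x$ serves at most $m$ indices, and

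$$|X|\ge\frac km\ge\frac{c_0}{2m}A(m,s).\qquad∎$$

**Proof of Proposition 4.1.** (i) A nonzero $\lambda\in C_M^+$ can be scaled to lie in $[1,M]^m$. As in the usual proof of the Kantorovich inequality, summing $(\lambda_i-1)(M-\lambda_i)\ge0$ gives

$$(M+1)\sum_i\lambda_i\ge\|\lambda\|^2+Mm\ge2\sqrt{Mm}\,\|\lambda\|.$$

Since $2\sqrt M/(M+1)=\sqrt{1-\delta_M^2}$, the set $\Lambda(C_M)$ lies in the cap of angle $\arcsin\delta_M$ around $(1,\dots,1)/\sqrt m$. Hence $\nu(C_M,\delta_M)=1$, and Theorem 3.2(i) gives the first claim.

Now let $\delta<\varepsilon<\delta_M$. Let $\xi\in C_M^+$ have independent coordinates, each equal to $M$ with probability $1/(M+1)$ and to $1$ otherwise. Then $\mathbb E\xi_i=2M/(M+1)$ and $\mathbb E\xi_i^2=M$. Since $\varepsilon<\delta_M$, there is $\tau\in(0,M)$ with

$$\sqrt{1-\varepsilon^2}\,\sqrt{M-\tau}\ge\frac{2M}{M+1}+\tau.$$

For a unit vector $e$, we have $\mathbb E\langle\xi,e\rangle\le2M\sqrt m/(M+1)$. Thus $\xi/\|\xi\|\in\operatorname{Cap}(e,\arcsin\varepsilon)$ implies

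$$\|\xi\|^2\le\mathbb E\|\xi\|^2-\tau m\qquad\text{or}\qquad\langle\xi,e\rangle\ge\mathbb E\langle\xi,e\rangle+\tau\sqrt m.$$

By Hoeffding's inequality [12], each event has probability at most $\exp(-c'm)$, where $c'=2\tau^2/(M^2-1)^2$. Hence $\nu(C_M,\varepsilon)\ge\frac12\exp(c'm)$, and Theorem 3.2(ii) gives the second claim.

(ii) Choose $M$ and $\varepsilon$ with $\delta<\varepsilon<\delta_M$. Since $\Lambda(C_M)\subseteq\Lambda(\mathbb R^m_+)$, the same lower bound holds for $\nu(\mathbb R^m_+,\varepsilon)$. Apply Theorem 3.2(ii) again.

(iii) We use Birgé's partition into geometrically growing blocks [4]. Put $\varepsilon=\delta/2$, $\tau=\varepsilon^2/4$ and

$$G=\{\lceil(1+\tau)^j\rceil\mid j=0,1,\dots\}\cap[1,m].$$

Then $|G|\le1+\log m/\log(1+\tau)$. For $\lambda\in\Lambda(C_{\rm rk})$, set $\tilde\lambda_i=\lambda_g$, where $g$ is the least element of $G$ with $g\ge i$. If there is none, set $\tilde\lambda_i=0$.

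Let $t>0$, and suppose that exactly $k\ge1$ indices satisfy $\lambda_i^2>t$. The number of indices with $\tilde\lambda_i^2>t$ is then $\max(G\cap[1,k])\ge k/(1+\tau)$. Integrating over $t$ gives $\|\tilde\lambda\|^2\ge1/(1+\tau)$. Since $0\le\tilde\lambda\le\lambda$,

$$\|\lambda-\tilde\lambda\|^2\le1-\|\tilde\lambda\|^2\le\frac{\varepsilon^2}4.$$

All vectors $\tilde\lambda$ lie in the unit ball of one subspace of dimension $|G|$. This ball is covered by $(1+4/\varepsilon)^{|G|}$ balls of radius $\varepsilon/2$. Thus $\nu(C_{\rm rk},\varepsilon)\le(1+4/\varepsilon)^{|G|}$, which is polynomial in $m$. Theorem 3.2(i) completes the proof. ∎

## 7 Conclusions

The existence theorem for homogeneous $\delta$-solutions holds for all ordering cones, but the extent to which it can be made quantitative depends on the cone. For any sequence of ordering cones, the critical precisions for bounded, polynomial and subexponential size equal the corresponding covering thresholds of the unit weight vectors. Under the natural ordering, no fixed $\delta<1$ avoids exponential worst-case growth. A ranking of the objectives avoids it for every fixed $\delta$, and a trade-off bound $M$ avoids it for $\delta>(M-1)/(M+1)$.

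For circular cones below their threshold, and for the worst case over all cones, the exponential rate is that of optimal spherical codes. We have not determined the exact rate for $\mathbb R^m_+$, nor the behaviour at the critical precision itself.
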